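# Sencha: Estimating GNN Accuracy without Labels under Arbitrary Structure Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph test-time adaptation can repair a structure shift by retuning the hop-aggregation parameters of a graph neural network (GNN). The best values of these parameters depend on the target labels, so Matcha (Bao et al., 2025) tunes them with a clustering loss instead. We ask how much accuracy must be lost by not seeing the labels when the structure shift is arbitrary. We work with two classes, Gaussian attributes and linear GNNs, as in the analysis of Matcha, but assume nothing about the graph. We first show that minimizers of the clustering loss can be at chance level when other parameters are almost perfect. We then construct Sencha, a label-free score for a GNN with $P$ parameters. On every graph with $N$ nodes, and for all parameter values at once, it equals an increasing affine function of the realized accuracy up to an error of $O(\sqrt{P/N}\log^2N)$. Maximizing it is therefore almost as good as tuning on all the target labels. The bound does not depend on degrees, homophily or the spectrum, and it is optimal up to the logarithmic factor.

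## 1 Introduction

A GNN classifies a node by combining its attributes with those of nodes a few hops away. The right combination depends on how edges relate to labels, and this relation can change between the source graph and the target graph. Test-time adaptation (TTA) tries to correct such a *structure shift* using only the pre-trained model and the unlabeled target graph.

Bao et al. (2025) identified the *hop-aggregation parameters* as the right quantities to adapt. When every node has degree $d$ and homophily $h$, they show that a single-layer GCN should give its neighbors the weight $\gamma=d(2h-1)$. Since $h$ is defined through the labels, their method Matcha minimizes a prediction-informed clustering (PIC) loss. Its guarantee bounds the gradient of this loss and does not address the accuracy reached. Moreover, their definition of structure shift allows any change in the joint distribution of edges and labels. A target graph may contain hubs, dense communities and regions of opposite homophily, and then no formula for $\gamma$ is available.

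In this paper, we compare label-free adaptation with an oracle that sees every target label and picks the parameters that classify the most nodes correctly. *Can the oracle be matched on every graph?* The difficulty is dependence. One attribute can influence all predictions, and one prediction can use all attributes. For example, take one star for each class and let each leaf copy the sign of its hub. The accuracy is then close to $0$, $1/2$ or $1$, each with constant probability, however large the graph is.

We show that the answer is yes. Our framework, Sencha (Stein Estimation of Node Classification accuracy for Hop Aggregation), treats each node's own attribute as a noisy label and removes the correlation between this noise and the predictions. Our contributions are as follows.

- **Analysis of existing criteria.** Minimizing the PIC loss can give accuracy $1/2$ when accuracy near $1$ is available. The classical unbiased accuracy estimate can be wrong by a constant once a single parameter is tuned (Section 3).
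- **A guarantee for every graph.** Sencha tracks the realized accuracy uniformly over the parameters, with error $O(\sqrt{P/N}\log^2N)$. This holds under any structure shift combined with an unknown translation of the attributes (Theorem 4.4).
- **Lower bounds.** For $K$-hop GPRGNN, the estimation error must be of order at least $\sqrt{K/N}$. For weak attributes, our bound on the gap to the oracle is also tight up to the logarithmic factor (Theorem 5.1).

## 2 Related works

**Graph test-time adaptation** typically optimizes a surrogate on the target graph, such as a contrastive loss (Jin et al., 2023) or the PIC loss (Bao et al., 2025). Hsu et al. (2026) bound the source-to-target error gap of a pre-trained GNN and use the bound to design an alignment method. In graph domain adaptation, Noh & Ha (2026) estimate the structure shift at rate $\widetilde O(N^{-1/2})$, assuming that both graphs follow a contextual stochastic block model. We obtain this rate for the accuracy itself, without a model for the graph.

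**Label-free evaluation** of GNNs has been approached with learned evaluators (Zheng et al., 2023). Bahi (2026) reduces recalibration under shift to label-free accuracy estimation and identifies the latter as the main unresolved problem. We are not aware of an earlier guarantee for it that holds on all graphs.

**Unbiased loss estimation** is the closest line of work technically. Correcting the covariance between noise and fitted values is Stein's idea (Stein, 1981). Bellec & Zhang (2021) give oracle inequalities for selecting among finitely many Lipschitz estimators under squared loss. Universal denoising competes with sliding-window rules on an arbitrary clean sequence (Weissman et al., 2005). For discrete channels, Ordentlich (2020) proves that the unbiased loss estimate is consistent when each output depends on $o(N)$ inputs, and that it fails in general. On the binary symmetric channel, he uses randomization to compete with two arbitrary denoisers up to $o(1)$. Our predictions are discontinuous, may depend on all inputs, and range over a continuum. We nevertheless obtain the parametric rate.

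**Ideas used in the proofs.** Lemma 4.1 is a low-rank variant of radial isotropic position (Barthe, 1998; Forster, 2002). Conditioning on a few influential inputs appears in Ordentlich (2020, Example 7). The sinc kernel is standard for Gaussian mixtures (Kim, 2014). Our uniformity argument combines the idea of sample compression (Floyd & Warmuth, 1995) with a change of variables of Kac–Rice type (Azaïs & Wschebor, 2009).

## 3 Analysis

We describe the setting in Subsection 3.1. In Subsections 3.2 and 3.3, we show that two natural criteria fail on simple graphs. The proofs are in Appendix A.

### 3.1 Preliminaries

**Structure shift.** The target graph has $N\ge3$ nodes, adjacency matrix $A$ and hidden labels $y\in\{\pm1\}^N$. The pair $(A,y)$ is arbitrary, and we condition on it. As in Bao et al. (2025), the classes have equal size. Remark 4.6 treats unequal sizes.

**Attribute shift.** The attributes are
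$$x_i=y_i\mu+\Delta\mu+\xi_i,\qquad \xi_i\overset{\text{iid}}{\sim}\mathcal N(0,I_D),$$
where $\mu$ and $\Delta\mu$ are unknown. We stack them into $x\in\mathbb R^{ND}$, and the noise into $\xi$. The source classifier provides a fixed unit vector $w\in\mathbb R^D$. We require only that it is better than chance as a direction:
$$m:=w^\top\mu>0 .$$
Write $s_i=w^\top x_i=\langle u_i,x\rangle$, where the vectors $u_i=e_i\otimes w$ are orthonormal. Let $\bar s$ be the mean of the $s_i$.

**Linear GNNs.** A linear GNN with parameter $\theta\in\mathbb R^P$, where $P\le N$, predicts
$$\hat y_i(\theta)=\operatorname{sgn}\langle\theta,\mathbf h_i\rangle,\qquad \mathbf h_i=(G_ix,\,1)\in\mathbb R^P,$$
with $\operatorname{sgn}0=+1$. The matrices $G_i$ are known and may depend in any way on $A$ and the source model. Our main example is GPRGNN (Chien et al., 2021) with a linear featurizer,
$$\hat y(\gamma,b)=\operatorname{sgn}\Big(\sum_{k=0}^K\gamma_k\tilde A^ks+b\mathbf 1\Big),\tag{1}$$
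where $\tilde A$ is the row-normalized or symmetrically normalized adjacency matrix. Here $P=K+2$. With $P=(K+1)D+1$, each hop can have its own classifier, which covers joint adaptation of the hop weights and the classifier.

**Accuracy.** We study the realized accuracy
$$\mathrm{Acc}(\theta)=\frac1N\big|\{i:\hat y_i(\theta)=y_i\}\big|.$$
Throughout, $C$ and $c$ are positive absolute constants, and $\varphi$ and $\Phi$ are the standard normal density and CDF.

### 3.2 Clustered representations need not be accurate

The single-layer GCN of Bao et al. (2025) represents node $i$ by $r_i=x_i+\gamma\cdot(\text{mean attribute of the neighbors of }i)$ and predicts $\operatorname{sgn}(w^\top r_i)$. Let $\hat Y_{i,\pm}=(1+e^{\mp w^\top r_i})^{-1}$ be its soft predictions. Let $\bar r_\pm$ be the centroids with these weights, and let $\bar r$ be the overall mean. The PIC loss is
$$\mathcal L_{\rm PIC}(\gamma)=\frac{\sum_i\sum_{\pm}\hat Y_{i,\pm}\|r_i-\bar r_\pm\|^2}{\sum_i\|r_i-\bar r\|^2}.$$

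**Proposition 3.1 (PIC loss).** *Fix $\mu\neq0$, $\Delta\mu=0$ and $w=\mu/\|\mu\|$. Take four disjoint copies of the complete bipartite graph $K_{d,d}$, with sides labeled $(+,+)$, $(-,-)$, $(+,-)$ and $(+,-)$. Suppose that $\mathcal L_{\rm PIC}(\hat\gamma_d)-\inf_\gamma\mathcal L_{\rm PIC}(\gamma)\to0$ in probability as $d\to\infty$. Then, in probability,*
$$\mathrm{Acc}(\hat\gamma_d)\to\tfrac12,\qquad\text{whereas}\qquad \mathrm{Acc}(0)\to\Phi(\|\mu\|).$$

On this graph, aggregation produces two tight clusters that are uncorrelated with the classes. The proposition concerns minimizers of the loss, and does not describe where a fixed number of gradient steps ends.

### 3.3 Unbiased estimates need not survive tuning

When $\Delta\mu=0$, the score $s_i$ is a noisy copy of $my_i$. If $\hat y_i$ does not use $x_i$, then $U=\frac1N\sum_is_i\hat y_i$ has the same mean as $m(2\,\mathrm{Acc}-1)$. This is the classical unbiased estimate, since Stein's divergence correction vanishes in this case.

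**Proposition 3.2 (Unbiased estimate).** *Fix $m$, let $\Delta\mu=0$, and use model (1) on the complete graph with $(\gamma_0,\gamma_1)=(0,-1)$. Then $U(b)-m(2\,\mathrm{Acc}(b)-1)$ has mean zero for each $b$, but its supremum over $b$ is at least $2\varphi(m)-o_{\mathbb P}(1)$ as $N\to\infty$.*

## 4 Proposed framework

To turn $\sum_i(s_i-\bar s)\hat y_i$ into an accuracy estimate, we must recover the realized value of $\sum_i\langle u_i,\xi\rangle\hat y_i$. Section 3 points to two challenges.

- How can this sum be estimated when the predictions are arbitrarily dependent?
- How can the estimate remain valid for parameters chosen after seeing the data, which may put many nodes arbitrarily close to the decision boundary?

We address them in Subsections 4.1 and 4.2. The proofs are in Appendix B.

### 4.1 Multi-scale Stein correction

For fixed parameters, the term of node $i$ depends on the noise through two directions: $u_i$, and the gradient $g_i$ of its logit. The planes spanned by these pairs can overlap heavily. Our first observation is that the overlap can always be confined to a low-rank part of the noise.

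**Lemma 4.1 (Low-rank decorrelation).** *Let $u_i,g_i\in\mathbb R^r$ for $i\in[N]$, and let $\lambda>0$. There is a matrix $0\preceq M\preceq I$ such that*
$$\operatorname{rank}(I-M)\le\frac{2N}{\lambda},\qquad \sum_{i=1}^N\Pi_i\preceq\lambda I,$$
*where $\Pi_i$ is the orthogonal projection onto $\operatorname{span}(M^{1/2}u_i,M^{1/2}g_i)$.*

Take $\lambda=4N/r$ and split the noise into independent parts with covariances $M$ and $I-M$. In the first part the nodes are weakly dependent, so a Stein correction concentrates. The second part has at most half the dimension, and we recurse on it.

**Proposition 4.2 (Fixed parameters).** *Let $u_i,g_i\in\mathbb R^r$ for $i\in[N]$, with $\sum_iu_iu_i^\top\preceq I$. There is a function $T:\mathbb R^N\to\mathbb R$, depending only on these vectors, with the following property. For every $a\in\mathbb R^N$, if $\eta\sim\mathcal N(0,I_r)$ and $z_i=a_i+\langle g_i,\eta\rangle$, then for all $t>0$,*
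$$\mathbb P\Big(\Big|\sum_i\langle u_i,\eta\rangle\operatorname{sgn}z_i-T(z)\Big|>t\Big)\le2\exp\Big(-\frac{c\,t^2}{N\log^3N}\Big).$$

The function $T$ does not depend on $a$, which is where the labels enter. It has the form
$$T(z)=2\sum_{\ell}\sum_{i=1}^N c_{i\ell}\,\kappa(z_i/\sigma_{i\ell}),\qquad \kappa(t)=\frac{\sin(t\sqrt{\log N})}{\pi t},$$
with $O(\log N)$ levels $\ell$. The coefficients are given in (5).

### 4.2 Anchoring data-dependent parameters

We describe each prediction vector by $P$ exact ties, and then condition on those ties.

Add dummy indices $N+1,\dots,N+P$ with $\mathbf h_{N+k}=e_k\in\mathbb R^P$ and $u_{N+k}=0$. Let $g_i(\vartheta)=\nabla_x\langle\vartheta,\mathbf h_i\rangle$. This vector is linear in $\vartheta$, does not depend on $x$, and is zero for dummy indices. Draw $\tau\sim\mathcal N(0,I_{N+P})$ independently of the data.

For $S\subset[N+P]$ with $|S|=P$ and for $\vartheta\in\mathbb R^P$, define:

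- $\Pi_{S,\vartheta}$, the orthogonal projection onto $\operatorname{span}\{u_i,g_i(\vartheta):i\in S\}$, and $\Pi^\perp_{S,\vartheta}=I-\Pi_{S,\vartheta}$;
- $z(S,\vartheta)\in\mathbb R^N$, with entries $\langle\vartheta,\mathbf h_i\rangle-\tau_i$ for $i\notin S$ and $0$ for $i\in S$;
- $T_{S,\vartheta}$, the function of Proposition 4.2 for the vectors $\Pi_{S,\vartheta}^\perp u_i$ and $\Pi_{S,\vartheta}^\perp g_i(\vartheta)$, $i\in[N]$.

Call $S$ a *basis* if the matrix $H_S$ with rows $\mathbf h_i$, $i\in S$, is invertible, and then set $\vartheta_S=H_S^{-1}\tau_S$. A basis $S$ is an *anchor* of $\theta$ if
$$\hat y_i(\theta)=\operatorname{sgn}z_i(S,\vartheta_S)\qquad\text{for all }i\in[N]\setminus S.$$

**Lemma 4.3.** *Almost surely, every $\theta\in\mathbb R^P$ has an anchor.*

> **Algorithm 1: Sencha**
>
> **Input:** target graph $(A,x)$, source direction $w$, nonempty candidate set $\Theta\subseteq\mathbb R^P$.
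>
> 1. Draw $\tau$ once.
> 2. For $\theta\in\Theta$, let $S$ be its lexicographically first anchor, and set
> $$\mathrm{Score}(\theta)=\frac1N\Big[\sum_{i=1}^N(s_i-\bar s)\,\hat y_i(\theta)-T_{S,\vartheta_S}\big(z(S,\vartheta_S)\big)\Big].$$
> 3. Return a maximizer $\hat\theta$ of the score over $\Theta$.

The score depends on $\theta$ only through the prediction vector, so the maximum is attained. The algorithm uses none of $y$, $\mu$, $\Delta\mu$ and $m$.

### 4.3 Accuracy guarantee

**Theorem 4.4 (Label-free accuracy on every graph).** *For every target graph, balanced labeling, linear GNN and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{\theta\in\mathbb R^P}\Big|\mathrm{Score}(\theta)-m\big(2\,\mathrm{Acc}(\theta)-1\big)\Big|\le\mathcal E:=C(\log N)^{3/2}\sqrt{\frac{P\log N+\log(1/\delta)}{N}}.\tag{2}$$
*On the same event, for every candidate set $\Theta$,*
$$\mathrm{Acc}(\hat\theta)\ge\max_{\theta\in\Theta}\mathrm{Acc}(\theta)-\frac{\mathcal E}{m}.\tag{3}$$

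For $K$-hop GPRGNN, all $N$ target labels together are thus worth at most $O(m^{-1}\sqrt{K/N}\log^2N)$ in accuracy when tuning the hop weights. If $m$ is known, as when the source class means are known and the attribute shift is a translation, then $\frac12+\frac{1}{2m}\mathrm{Score}$ estimates the accuracy itself.

The set $\Theta$ may depend on the data. For example, it can contain the source parameters and all iterates of Matcha. Sencha then acts as a stopping rule that loses at most $\mathcal E/m$ against the best of them.

**Remark 4.6 (Unequal class sizes).** For arbitrary labels with mean $\bar y$, the proof gives (2) with $\frac mN\sum_i(y_i-\bar y)\hat y_i$ in place of $m(2\,\mathrm{Acc}-1)$. When both classes are present, this equals $m(1-\bar y^2)(2\,\mathrm{BAcc}-1)$, where $\mathrm{BAcc}$ is the average of the two class-wise accuracies. If $w^\top\Delta\mu$ is known, as under a pure structure shift, using it in place of $\bar s$ gives (2) and (3) unchanged for all labelings.

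## 5 Optimality

The following lower bounds hold already for GPRGNN on a simple undirected graph with a known attribute distribution. The proof is in Appendix C.

**Theorem 5.1 (Lower bounds).** *Let $K\ge4$, let $N\ge K^2$ be even, and let $m\ge\sqrt{K/N}$. Suppose that $\mu=mw$ and $\Delta\mu=0$ are known. There is a graph on $N$ nodes for which model (1) satisfies the following.*

*(a) For every label-free estimator $\widehat{\mathrm{Acc}}$, there is a balanced labeling with*
$$\mathbb E\sup_\theta\big|\widehat{\mathrm{Acc}}(\theta)-\mathrm{Acc}(\theta)\big|\ge c(m)\sqrt{K/N}.$$
*Here $c(m)>0$ depends only on $m$, and $c(m)=c/m$ for $m\le1/24$.*

*(b) Suppose also that $m\le\frac1{15}(K/N)^{1/4}$. For every label-free classifier, whether or not it is a GNN, there is a balanced labeling on which its expected accuracy is at most*
$$\mathbb E\max_\theta\mathrm{Acc}(\theta)-\frac cm\sqrt{K/N}.$$

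Part (a) shows that (2) is optimal up to the factor $\log^2N$. Part (b) shows the same for (3) when the attributes are weak. We do not know whether (3) is optimal for GPRGNN when $m$ is a constant.

## 6 Conclusion

For linear GNNs with Gaussian attributes, no structure shift makes target labels necessary for tuning the hop-aggregation parameters. Clustering quality and unbiasedness can both mislead, but a multi-scale Stein correction recovers the realized accuracy of all parameter values at a nearly optimal rate on every graph.

**Limitations.** The proofs use two classes, Gaussian noise with known covariance, and logits that are linear in the attributes. The result is statistical. Each score requires $O(\log N)$ matrix scaling problems, and exact maximization may inspect $N^{O(P)}$ prediction vectors. We do not claim the efficiency of Matcha, and we report no experiments.

## A Analysis of existing criteria

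### A.1 Proof of Proposition 3.1

Here $N=8d$. Let $\bar x_{o(i)}$ and $y_{o(i)}$ be the mean attribute and the label of the side opposite to $i$, so that $r_i=x_i+\gamma\bar x_{o(i)}$. By the law of large numbers and the Glivenko–Cantelli theorem, the following hold with probability tending to one.

1. $\max_i\|\bar x_{o(i)}-y_{o(i)}\mu\|=o(1)$.
2. $\sum_i\|x_i\|^2\le BN$, where $B=\|\mu\|^2+D+1$.
3. On each of the eight sides, every interval of length one contains at most $0.4d$ of the numbers $w^\top\xi_i$. This uses $2\Phi(1/2)-1<0.39$.

Let $\gamma\to+\infty$ with $d$ fixed and large. Then $r_i/\gamma\to\bar x_{o(i)}$, and the soft predictions converge to the hard labels $y_{o(i)}$. By item 1 the limiting loss is $o(1)$. Hence $\mathcal L_{\rm PIC}(\hat\gamma_d)\to0$ in probability.

For any $\gamma$, the numbers $w^\top r_i$ on one side are a translate of the numbers $w^\top\xi_i$. By item 3, at least a fifth of them are at distance at least $1/2$ from both $w^\top\bar r_+$ and $w^\top\bar r_-$. So the numerator of the loss is at least $N/20$. By item 2, the denominator is at most $\sum_i\|r_i\|^2\le2(1+\gamma^2)BN$. Therefore $|\hat\gamma_d|\to\infty$ in probability.

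By item 1, the prediction at $i$ equals $\operatorname{sgn}(\hat\gamma_d)\,y_{o(i)}$ unless $|w^\top x_i|\ge|\hat\gamma_d|\|\mu\|/2$. By item 2, the exceptions form a vanishing fraction of the nodes. Exactly half of the nodes have $y_{o(i)}=y_i$, so $\mathrm{Acc}(\hat\gamma_d)\to1/2$. The limit of $\mathrm{Acc}(0)$ follows from the law of large numbers. ∎

### A.2 Proof of Proposition 3.2

The quantity in question is $\frac1N\sum_i(w^\top\xi_i)\hat y_i(b)$. The logit of node $i$ is $b-\frac1{N-1}\sum_{j\ne i}s_j$, which is independent of $\xi_i$ for fixed $b$. This gives mean zero.

At $b=\frac1{N-1}\sum_js_j$, the logit is $s_i/(N-1)$. The quantity then converges in probability to $\mathbb E[Z\operatorname{sgn}(\pm m+Z)]=2\varphi(m)$, where $Z\sim\mathcal N(0,1)$. ∎

## B Analysis of Sencha

### B.1 Tools

We use three published results. In the first two, $\eta$ is a standard Gaussian vector.

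**Gaussian Brascamp–Lieb inequality** (Barthe, 1998; Chen et al., 2015, Theorem 1). If $\Pi_i$ are orthogonal projections with $\sum_i\Pi_i\preceq\lambda I$ for some $\lambda\ge1$, then for measurable $F_i\ge0$,
$$\mathbb E\prod_iF_i(\Pi_i\eta)\le\prod_i\big(\mathbb E\,F_i(\Pi_i\eta)^\lambda\big)^{1/\lambda}.$$

**Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $f$ of degree at most $P$ in $\eta$ satisfies $\|f\|_4\le3^{P/2}\|f\|_2$. Since $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, it follows that $\|f\|_2\le3^P\|f\|_1$. By Cauchy–Schwarz, every event $B$ then satisfies
$$\mathbb E\big[|f|\mathbf 1_B\big]\le3^P\sqrt{\mathbb P(B)}\;\mathbb E|f|.\tag{4}$$

**Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). A list of $q$ polynomials of degree at most two in $k$ real variables takes at most $(Cq)^k$ sign patterns in $\{-,0,+\}^q$.

We also use the standard properties of the sub-Gaussian norm $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Y^2/t^2}\le2\}$. In particular, a deterministic bound on the conditional norm is also a bound on the unconditional norm.

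### B.2 Proof of Lemma 4.1

Let $B_i=[u_i\ \ g_i]\in\mathbb R^{r\times2}$. For $\alpha>0$, minimize
$$\Psi(M)=\sum_i\log\det(B_i^\top MB_i+\alpha I)-\lambda\log\det M\qquad\text{over }0\prec M\preceq I.$$
The sum is at least $2N\log\alpha$, so $\Psi\to\infty$ as $\det M\to0$. Hence a minimizer $M_\alpha$ exists. Define
$$Q_\alpha(M)=\sum_iM^{1/2}B_i(B_i^\top MB_i+\alpha I)^{-1}B_i^\top M^{1/2}.$$
Each summand is positive semidefinite and has trace at most $2$.

For a unit vector $v$, consider the path $M_\alpha^{1/2}(I-tvv^\top)M_\alpha^{1/2}$. The derivative of $\Psi$ along it at $t=0$ is $\lambda-v^\top Q_\alpha(M_\alpha)v$. The path is feasible for small $t\ge0$, so $Q_\alpha(M_\alpha)\preceq\lambda I$.

If $v$ is an eigenvector of $M_\alpha$ with eigenvalue below $1$, the path is also feasible for small $t<0$, so $v^\top Q_\alpha(M_\alpha)v=\lambda$. Summing over an orthonormal set of such eigenvectors gives
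$$\lambda\operatorname{rank}(I-M_\alpha)\le\operatorname{tr}Q_\alpha(M_\alpha)\le2N.$$

Let $M$ be the limit of $M_\alpha$ along a sequence $\alpha\to0$. The rank bound passes to the limit. For fixed $\alpha'>0$ and $\alpha<\alpha'$, we have $Q_{\alpha'}(M_\alpha)\preceq Q_\alpha(M_\alpha)\preceq\lambda I$. By continuity, $Q_{\alpha'}(M)\preceq\lambda I$. Finally, $Q_{\alpha'}(M)\to\sum_i\Pi_i$ as $\alpha'\to0$. ∎

### B.3 Proof of Proposition 4.2

By restricting to the span of the given vectors, we may assume $r\le2N$. Put $L=\sqrt{\log N}\ge1$. We show by induction on $r$ that there is a function $T$ such that, for all $a$,
$$\Big\|\sum_i\langle u_i,\eta\rangle\operatorname{sgn}z_i-T(z)\Big\|_{\psi_2}\le C_0L\sqrt N\;\ell(r).$$
Here $C_0$ is an absolute constant, $\ell(0)=0$, and $\ell(r)=\lfloor\log_2r\rfloor+1$ for $r\ge1$. This implies the proposition. For $r=0$, take $T=0$.

**Splitting the noise.** For $r\ge1$, apply Lemma 4.1 with $\lambda=4N/r\ge2$. Write $I-M=VV^\top$, where $V$ has $r'\le r/2$ columns. We can realize $\eta=M^{1/2}\eta'+V\eta''$ with independent standard Gaussians $\eta'\in\mathbb R^r$ and $\eta''\in\mathbb R^{r'}$. Then
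$$\sum_i\langle u_i,\eta\rangle\operatorname{sgn}z_i=\underbrace{\sum_i\langle M^{1/2}u_i,\eta'\rangle\operatorname{sgn}z_i}_{W'}+\underbrace{\sum_i\langle V^\top u_i,\eta''\rangle\operatorname{sgn}z_i}_{W''}.$$

**The low-rank part.** Given $\eta'$, the sum $W''$ is an instance of the same problem in dimension $r'$, with vectors $V^\top u_i$ and $V^\top g_i$. Indeed, $\sum_iV^\top u_iu_i^\top V\preceq V^\top V\preceq I$, and $\eta'$ affects only the offsets. By induction there is a function $T''$, not depending on $\eta'$ or $a$, with
$$\|W''-T''(z)\|_{\psi_2}\le C_0L\sqrt N\,(\ell(r)-1).$$

**The weakly dependent part.** Now condition on $\eta''$, so that $z_i=a_i'+\langle M^{1/2}g_i,\eta'\rangle$ with fixed offsets $a_i'$. Set
$$\sigma_i=\|M^{1/2}g_i\|,\qquad c_i=\frac{u_i^\top Mg_i}{\sigma_i},\qquad T'(z)=2\sum_ic_i\,\kappa(z_i/\sigma_i),\tag{5}$$
where all terms involving $c_i$ are zero if $\sigma_i=0$. Let $\zeta_i=\langle M^{1/2}u_i,\eta'\rangle$ and $\nu_i=\|M^{1/2}u_i\|$. Then
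$$|c_i|\le\nu_i\le1,\qquad\sum_i\nu_i^2\le\operatorname{tr}\sum_iu_iu_i^\top\le r.$$
We have $W'-T'(z)=\sum_iD_i$, where $D_i=\zeta_i\operatorname{sgn}z_i-2c_i\kappa(z_i/\sigma_i)$.

We first bound the mean. If $\sigma_i=0$, then $\mathbb ED_i=0$. Otherwise write $z_i/\sigma_i=\alpha_i+Z$, where $\alpha_i=a_i'/\sigma_i$ and $Z\sim\mathcal N(0,1)$. Since $\mathbb E[\zeta_i\mid Z]=c_iZ$, we have $\mathbb E[\zeta_i\operatorname{sgn}z_i]=2c_i\varphi(\alpha_i)$. Also, $\kappa(t)=\frac1{2\pi}\int_{-L}^Le^{\mathrm i\omega t}d\omega$, so Fourier inversion gives
$$\big|\mathbb E\kappa(\alpha_i+Z)-\varphi(\alpha_i)\big|\le\frac1\pi\int_L^\infty e^{-\omega^2/2}\,d\omega\le\frac1{\pi\sqrt N}.$$
Hence $\sum_i|\mathbb ED_i|\le\sqrt N$.

We next bound the fluctuation. Since $|\kappa|\le L/\pi$, we have $|D_i|\le|\zeta_i|+L\nu_i$. Therefore $\log\mathbb Ee^{t(D_i-\mathbb ED_i)}\le Ct^2L^2\nu_i^2$ for all real $t$. Each $D_i$ is a function of $\Pi_i\eta'$, so the Brascamp–Lieb inequality yields
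$$\log\mathbb Ee^{t\sum_i(D_i-\mathbb ED_i)}\le\frac1\lambda\sum_iC(\lambda t)^2L^2\nu_i^2\le Ct^2L^2\lambda r=4Ct^2L^2N.$$

Together, these bounds give $\|W'-T'(z)\|_{\psi_2}\le C_0L\sqrt N$ for a suitable absolute constant $C_0$. Taking $T=T'+T''$ completes the induction. ∎

The conditions defining $M$, $V$ and the initial choice of coordinates are semialgebraic in the input vectors. We fix semialgebraic selections of them, so that $T$ is jointly Borel in the vectors and $z$.

### B.4 Proof of Lemma 4.3

For $j\notin S$, the variable $\tau_j$ has a density and is independent of $(x,\tau_S)$. So almost surely $\langle\vartheta_S,\mathbf h_j\rangle\neq\tau_j$ for every basis $S$ and every $j\notin S$. We work on this event.

Fix $\theta$, and put $f_i=\hat y_i(\theta)$ for $i\le N$. Increase the last coordinate of $\theta$ slightly, and then multiply the vector by a large positive number. This gives a point $\theta'$ with $f_i(\langle\theta',\mathbf h_i\rangle-\tau_i)>0$ for all $i\le N$. For dummy indices, set $f_i=\operatorname{sgn}(\langle\theta',\mathbf h_i\rangle-\tau_i)$. The polyhedron
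$$\{\vartheta:\ f_i(\langle\vartheta,\mathbf h_i\rangle-\tau_i)\ge0\ \text{ for all }i\le N+P\}$$
contains $\theta'$, and the dummy constraints prevent it from containing a line. It therefore has a vertex, which equals $\vartheta_S$ for some basis $S$. The constraints outside $S$ are strict at this vertex, so $S$ is an anchor of $\theta$. ∎

### B.5 Proof of Theorem 4.4

Define the residual
$$R(S,\vartheta)=\sum_{i=1}^N\langle\Pi^\perp_{S,\vartheta}u_i,\xi\rangle\operatorname{sgn}z_i(S,\vartheta)-T_{S,\vartheta}\big(z(S,\vartheta)\big).$$
Let $q(t)=2\exp(-ct^2/(N\log^3N))$ be the bound of Proposition 4.2. The first lemma transfers this bound to the data-dependent point $\vartheta_S$.

**Lemma B.1.** *For each set $S$ of size $P$,*
$$\mathbb P\big(S\text{ is a basis and }|R(S,\vartheta_S)|>t\big)\le3^P\sqrt{q(t)}.$$

*Proof.* Condition on $(\tau_j)_{j\notin S}$. For fixed $\vartheta$, the event $B_\vartheta=\{|R(S,\vartheta)|>t\}$ then depends only on $\xi$. Given $\xi$ with $H_S$ invertible, the point $\vartheta_S$ has density $|\det H_S|\,\varphi_P(H_S\vartheta)$, where $\varphi_P$ is the standard Gaussian density on $\mathbb R^P$. By Tonelli's theorem, the probability to be bounded equals
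$$\int_{\mathbb R^P}\mathbb E\big[\varphi_P(H_S\vartheta)\,|\det H_S|\,\mathbf 1_{B_\vartheta}\big]\,d\vartheta.\tag{6}$$

Fix $\vartheta$. Then $\Pi=\Pi_{S,\vartheta}$ is deterministic, and $\Pi\xi$ is independent of $\Pi^\perp\xi$. Conditionally on $\Pi\xi$, three facts hold.

- The vector $H_S\vartheta$ is constant, because $g_i(\vartheta)$ lies in the range of $\Pi$ for $i\in S$.
- Each $z_i(S,\vartheta)$ is a constant plus $\langle\Pi^\perp g_i(\vartheta),\xi\rangle$. So $B_\vartheta$ has probability at most $q(t)$, by Proposition 4.2.
- The determinant $\det H_S$ is a polynomial of degree at most $P$ in $\Pi^\perp\xi$.

Applying (4) conditionally shows that (6) is at most
$$3^P\sqrt{q(t)}\int_{\mathbb R^P}\mathbb E\big[\varphi_P(H_S\vartheta)\,|\det H_S|\big]\,d\vartheta=3^P\sqrt{q(t)}\;\mathbb P(S\text{ is a basis}).\qquad∎$$

The second lemma shows that the part of the noise on which we conditioned is small.

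**Lemma B.2.** *With probability at least $1-\delta/3$,*
$$\sup_{S,\vartheta}\|\Pi_{S,\vartheta}\,\xi\|\le C\sqrt{P\log N+\log(1/\delta)}.$$

*Proof.* The ranges of all these projections lie in the span of the $u_i$ and the rows of the $G_i$. This is a fixed space of dimension $n\le NP\le N^2$. We use orthonormal coordinates in it, and replace $\xi$ by its projection onto it.

Fix $S$. A vector in the range of $\Pi_{S,\vartheta}$ has the form $v=\sum_{i\in S}(\alpha_iu_i+\beta_ig_i(\vartheta))$. Its coordinates $v_j$ are polynomials of degree at most two in the $3P$ variables $(\alpha,\beta,\vartheta)$. Consider the polynomials
$$nv_j-kv_{j'},\qquad j,j'\in[n],\quad k\in\{-n,\dots,n\}.$$
There are at most $3n^3$ of them, so they take at most $(Cn^3)^{3P}$ sign patterns.

Suppose that two nonzero vectors $v,v'$ have the same pattern. The cases $k=0,\pm n$ show that they have the same coordinate signs and a common coordinate $j'$ of largest magnitude. The other values of $k$ then show that $v/\|v\|_\infty$ and $v'/\|v'\|_\infty$ differ by at most $1/n$ in each coordinate. Both rescaled vectors have Euclidean norm at least one, and projection onto the unit ball is $1$-Lipschitz. Hence $v/\|v\|$ and $v'/\|v'\|$ are within distance $n^{-1/2}$.

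For each of the at most $(2N)^P$ sets $S$ and each pattern attained by a nonzero vector, choose one normalized representative. This gives a deterministic set $\mathcal V$ of unit vectors with $\log|\mathcal V|\le CP\log N$ and
$$\sup_{S,\vartheta}\|\Pi_{S,\vartheta}\,\xi\|\le\max_{v\in\mathcal V}\langle v,\xi\rangle+n^{-1/2}\|\xi\|.$$
A Gaussian union bound controls the first term. The inequality $\mathbb P(\|\xi\|>\sqrt n+t)\le e^{-t^2/2}$ controls the second. ∎

*Proof of Theorem 4.4.* Put $\Lambda=P\log N+\log(1/\delta)$ and $\bar\varepsilon=\frac1N\sum_i\langle u_i,\xi\rangle\sim\mathcal N(0,1/N)$. Apply Lemma B.1 with a union bound over the at most $(2N)^P$ sets $S$, together with Lemma B.2 and a Gaussian tail bound. With probability at least $1-\delta$,
$$\max_{S\text{ basis}}|R(S,\vartheta_S)|\le C(\log N)^{3/2}\sqrt{N\Lambda},\qquad\sup_{S,\vartheta}\|\Pi_{S,\vartheta}\,\xi\|\le C\sqrt\Lambda,\qquad|\bar\varepsilon|\le C\sqrt{\Lambda/N}.$$

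Take any $\theta$ and its anchor $S$, and write $\Pi=\Pi_{S,\vartheta_S}$ and $\hat y_i=\hat y_i(\theta)$. We have
$$s_i-\bar s=m(y_i-\bar y)+\langle u_i,\xi\rangle-\bar\varepsilon.$$
For $i\notin S$, we have $\hat y_i=\operatorname{sgn}z_i(S,\vartheta_S)$. For $i\in S$, we have $\Pi^\perp u_i=0$. Therefore
$$N\,\mathrm{Score}(\theta)-m\sum_i(y_i-\bar y)\hat y_i=R(S,\vartheta_S)+\Big\langle\sum_i\hat y_iu_i,\ \Pi\xi\Big\rangle-\bar\varepsilon\sum_i\hat y_i.$$
Since $\|\sum_i\hat y_iu_i\|=\sqrt N$, the right-hand side is at most $C(\log N)^{3/2}\sqrt{N\Lambda}$ in absolute value. If $w^\top\Delta\mu$ replaces $\bar s$, the same identity holds without $\bar y$ and $\bar\varepsilon$. This proves the bounds of Remark 4.6.

For balanced labels, $\bar y=0$ and $\frac1N\sum_iy_i\hat y_i=2\,\mathrm{Acc}(\theta)-1$, which gives (2). Finally, for every $\theta\in\Theta$,
$$2m\big(\mathrm{Acc}(\theta)-\mathrm{Acc}(\hat\theta)\big)\le\mathrm{Score}(\theta)-\mathrm{Score}(\hat\theta)+2\mathcal E\le2\mathcal E,$$
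which gives (3). ∎

## C Proof of Theorem 5.1

We follow Assouad's method. We prove each bound on average over a random balanced labeling, which implies it for some fixed labeling.

**The graph.** Let $J=\lfloor K/2\rfloor-1$ and $n=\lfloor N/(2J)\rfloor$. The assumptions on $K$ and $N$ give
$$J\ge\frac K5,\qquad J<\frac NK\le n\le\frac{5N}{2K},\qquad nJ\ge\frac N5.$$
For $j\in[J]$, block $j$ consists of four independent sets of sizes $j,\ n-j,\ n-j,\ j$, with consecutive sets completely joined. The first two sets form its left half, and the last two form its right half. The remaining $N-2nJ$ nodes form a perfect matching.

Put $\lambda_j=j/n$. The vector taking the values $(1,\lambda_j,-\lambda_j,-1)$ on the four sets is an eigenvector of the row-normalized adjacency matrix of block $j$, with eigenvalue $\lambda_j$. Under symmetric normalization, the corresponding eigenvector has the same signs. The block is bipartite and its matrix has rank at most four. So its nonzero eigenvalues are $\pm1$ and $\pm\lambda_j$, each simple.

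Thus $\tilde A$ is diagonalizable with at most $2J+3\le K+1$ distinct eigenvalues. A polynomial $p$ of degree at most $K$ can take arbitrary values at $\lambda_1,\dots,\lambda_J$ and vanish on the rest of the spectrum. On block $j$, the vector $p(\tilde A)s$ is then the eigenvector above, multiplied by $p(\lambda_j)$ and by an almost surely nonzero linear function of $s$.

Consequently, for every $\sigma\in\{\pm1\}^J$ there is a parameter $\theta_\sigma$, computable from the data, that predicts $\sigma_j$ on the left half of block $j$, $-\sigma_j$ on its right half, and $+1$ on the matching.

**The labels.** Pair each left node $i$ with a distinct right node $i'$ of the same block. Draw $\omega\in\{\pm1\}^J$ uniformly. Given $\omega$, draw the left labels independently, with mean $\beta\omega_j$ in block $j$, and set $y_{i'}=-y_i$. Give each matching edge opposite labels in an independent uniformly random order. The labeling is balanced. If $Y_j$ is the sum of the left labels of block $j$, then
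$$\mathrm{Acc}(\theta_\sigma)=\frac12+\frac1N\sum_j\sigma_jY_j.\tag{7}$$

**A testing bound.** Suppose $m^2\le1/2$, and take $\beta=1/(4m\sqrt n)\le1/4$. Let $\mathbb G$ be the law of $(x_i,x_{i'})$ when $y_i$ is uniform, and let $t_i=\tanh(m(s_i-s_{i'}))$. Given $y_i$, the pair has density $1+y_it_i$ with respect to $\mathbb G$. Moreover,
$$\mathbb E_{\mathbb G}\,t_i^2\le m^2(2+4m^2)\le4m^2.$$
The laws of one pair under $\omega_j=\pm1$ therefore have Hellinger affinity
$$\mathbb E_{\mathbb G}\sqrt{1-\beta^2t_i^2}\ge1-4\beta^2m^2=1-\frac1{4n}.$$
For the whole block, the affinity is at least $3/4$. Hence the total variation distance between the laws of the data under $\omega_j=\pm1$ satisfies
$$\mathrm{TV}\le\sqrt{1-(3/4)^2}\le\frac23.\tag{8}$$

**Proof of (a).** Let $E=\max_\sigma|\widehat{\mathrm{Acc}}(\theta_\sigma)-\mathrm{Acc}(\theta_\sigma)|$. Let $\hat Y\in\mathbb R^J$ minimize $\max_\sigma|\widehat{\mathrm{Acc}}(\theta_\sigma)-\frac12-\frac1N\langle\sigma,\hat Y\rangle|$. This is a label-free statistic. By (7) and the triangle inequality,
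$$\sum_j|\hat Y_j-Y_j|=\max_\sigma\langle\sigma,\hat Y-Y\rangle\le2NE.\tag{9}$$

First let $m\le1/24$, with $\beta$ as above. We have $\mathbb E|Y_j-n\beta\omega_j|\le\sqrt n$, so the two-point bound and (8) give
$$\mathbb E|\hat Y_j-Y_j|\ge n\beta(1-\mathrm{TV})-\sqrt n\ge\frac{\sqrt n}{12m}-\sqrt n\ge\frac{\sqrt n}{24m}.$$

For larger $m$, take $\beta=0$ instead. Let $y'$ be a conditionally independent copy of $y$ given the data, with block sums $Y_j'$. Then $\mathbb E|\hat Y_j-Y_j|\ge\frac12\mathbb E|Y_j-Y_j'|$. The difference $Y_j-Y_j'$ is a sum of $n$ i.i.d. symmetric variables in $\{0,\pm2\}$. Each is nonzero with a positive probability that depends only on $m$. By Khintchine's inequality, $\mathbb E|Y_j-Y_j'|\ge c'(m)\sqrt n$ for some $c'(m)>0$.

In both cases the claim follows from (9), because $J\sqrt n/N\ge1/(5\sqrt n)\ge c\sqrt{K/N}$.

**Proof of (b).** Take $\beta=1/(4m\sqrt n)$. Choosing $\sigma=\omega$ in (7) gives
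$$\mathbb E\max_\theta\mathrm{Acc}(\theta)\ge\frac12+\frac{nJ\beta}N.$$

Now consider any label-free prediction $\tilde y$ and a pair $(i,i')$ in block $j$. Let $\rho$ be the conditional mean of $y_i$ given all attributes outside this pair. It equals $\beta$ times the conditional mean of $\omega_j$, so $\mathbb E|\rho|\le\beta\,\mathrm{TV}\le2\beta/3$. Given those attributes, the joint law of $y_i$ and the pair is $\frac12(1+\rho y_i)(1+y_it_i)\,d\mathbb G$. Hence
$$\mathbb E[y_i\tilde y_i]\le\mathbb E\int|\rho+t_i|\,d\mathbb G\le\frac{2\beta}3+2m.$$
The same bound holds for $i'$. For nodes of the matching, $\rho=0$ and the bound is $2m$. So the expected accuracy of $\tilde y$ is at most $\frac12+\frac{2nJ\beta}{3N}+m$.

The gap to the oracle is therefore at least $\frac{nJ\beta}{3N}-m\ge\frac\beta{15}-m$. The assumption on $m$ and the bound $n\le5N/(2K)$ give $\beta\ge30m$. So the gap is at least $\beta/30\ge\frac cm\sqrt{K/N}$. ∎
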